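\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\KL}{KL}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tx}{\tilde x}

\begin{document}

\title{Distributed Convex Optimization with Many Smooth Non-Linear
  Constraints in $\tilde O(\eps^{-2/3})$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider convex programs whose $p$ non-linear constraints are
  spread over several compute nodes. The known guarantees for
  multiplier methods on such programs require order $1/\eps$ steps for
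  accuracy $\eps$. We improve this when accuracy refers to the largest
  constraint violation. Suppose that all functions are convex and
  $L$-smooth, with gradients bounded by $G$ on a Euclidean domain of
  radius $R$. Then their maximum can be minimized with
  $O\big(\sqrt{LR^2/\eps}+(GR\log p/\eps)^{2/3}\big)$ evaluations of
  the gradient of the Lagrangian. Constrained programs follow at the
  price of a logarithmic factor, or of a factor that depends on a bound
  for the multipliers. The method runs in a proportional number of
  rounds between the nodes and a coordinator. Its messages consist of a
  constant number of vectors and a number of scalars that is polynomial
  in the round bound. If the dimension and $p$ are large enough, the
  query bound is optimal among deterministic algorithms up to an
  absolute constant.
\end{abstract}

\section{Introduction}

In many learning problems every data point contributes a convex,
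non-linear constraint. Smallest enclosing balls and robust support
vector machines are two examples. When the data are stored on different
compute nodes, the nodes have to agree on a solution while they are
still finding out which constraints matter. Giesen and
Laue~\cite{GiesenL16} proposed to do both in a single loop, by merging
the Augmented Lagrangian method with the alternating direction method
of multipliers (ADMM). They left the rate of convergence open. Behind
that question lies a more basic one, which does not depend on a
particular method: how many rounds do many non-linear constraints cost?

The elementary operation of a multiplier method is to evaluate all
constraints at a point, together with one weighted sum of their
gradients. We call this a \emph{Lagrangian query}. It takes one forward
and one backward pass of automatic differentiation, or one round of
communication. To our knowledge, the best previous bound for smooth
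non-linear constraints that depends at most logarithmically on the size
of the problem is of order $1/\eps$.

We show that the right order is $\eps^{-2/3}$. Let $g_1,\dots,g_p$ be
convex and $L$-smooth on $\setR^d$, with gradients bounded by $G$ on a
compact convex domain of radius $R$. Put $\kappa=1+\ln p$ and, for
$0<\eps\le GR$,
\begin{equation}\label{eq:T}
  T(\eps)=\min\left\{\Big(\frac{GR}{\eps}\Big)^2,\;
  \sqrt{\frac{LR^2}{\eps}}+\Big(\frac{GR\kappa}{\eps}\Big)^{2/3}\right\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that $O(T(\eps))$
Lagrangian queries suffice to minimize $\max_i g_i$ within $\eps$. The
curvature of all $p$ functions together thus costs only the additive
term $\sqrt{LR^2/\eps}$, which is the cost of minimizing a single smooth
function.

Theorem~\ref{thm:dist} turns this into a protocol with $O(T(\eps))$
rounds and messages of $O(d+T(\eps)^{9/2})$ real numbers, for any number
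of nodes. Corollary~\ref{cor:constrained} covers the minimization of an
objective subject to $g_i\le0$, where each constraint may be violated by
$\eps$. Theorem~\ref{thm:lower} confirms that no deterministic algorithm
can improve on $T(\eps)$ queries by more than a constant factor when
$d\ge2T(\eps)$ and $p\ge T(\eps)^4$.

Our bounds count queries and rounds in exact real arithmetic. They are
not bounds on running time. The lower bound concerns Lagrangian queries
and not arbitrary protocols.

The method learns a low-rank model of the Jacobian while it optimizes.
The model only has to be good for the constraints that currently have
large multipliers. The difficulty is that both the multipliers and the
Jacobian move, so that what has been learned becomes outdated. We pay
for the first kind of movement by a multiplier update with hysteresis.
We pay for the second by the slack in the convexity inequalities of an
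accelerated step.

\paragraph{Related work.}

ADMM has an ergodic rate of order $1/k$ after $k$
iterations~\cite{HeY12}, and Xiong and Xu~\cite{XiongX26} have recently
analyzed a variant for non-linear constraints. Inexact Augmented
Lagrangian methods~\cite{Xu21}, mirror prox~\cite{Nemirovski04} and
smoothing~\cite{Nesterov05} all give bounds of order $1/\eps$. Order
$1/\sqrt\eps$ is possible if every step may use the whole $p\times d$
Jacobian~\cite{Nesterov18,ZhangL22}. When Zhang and Lan~\cite{ZhangL22}
reduce such steps to matrix-vector products, they again need order
$1/\eps$ products. This matches the lower bound of Ouyang and
Xu~\cite{OuyangX21}. That bound measures the Euclidean norm of the
residual. It does not conflict with our result, which measures the
largest violation.

The closest earlier work treats linear functions. Karmarkar, O'Carroll
and Sidford~\cite{KOS25,KOS26} solve matrix games between a Euclidean
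ball and a simplex with $\tilde O(\eps^{-2/3})$ matrix-vector products,
where $\tilde O$ hides logarithmic factors. Kornowski and
Shamir~\cite{KornowskiS} proved that this is optimal up to such factors
for deterministic algorithms. Wu and Fang~\cite{WuF26} give a randomized
lower bound for the duality gap.

Three of our ideas come from~\cite{KOS25,KOS26}: learning a low-rank
model under a weighted Frobenius potential, shortening a step only when
the iterates move far, and charging changes of the weights to the
movement of the multipliers. Those papers learn one fixed matrix, and
they control the movement by a proximal method with many centers. Our
contributions are the treatment of a moving Jacobian at the accelerated
rate, the hysteresis that takes the place of the many centers, and the
distributed protocol.

We also use exponential multipliers~\cite{TsengB93}, the extragradient
step of~\cite{Nemirovski04}, the averaging form of
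acceleration~\cite{AuslenderT06}, and Broyden's
update~\cite{Broyden65}. Jiang, Jin and Mokhtari~\cite{JiangJM23} learn
a quasi-Newton matrix inside an extragradient method. The exponent $2/3$
also appears in the work of Carmon et al.~\cite{CarmonJJS21}, who
minimize a maximum of smooth functions with
$\tilde O(p\,\eps^{-2/3}+\sqrt p/\eps)$ evaluations of single functions.
Their method samples these functions sequentially, so the bound is not a
bound of order $\eps^{-2/3}$ on rounds.

\section{Exponential multipliers}
\label{sec:multipliers}

We begin with the problem to which constrained programs will be reduced
in Section~\ref{sec:distributed},
\begin{equation}\label{eq:minmax}
  \min_{x\in X}\; F(x),\qquad F(x)=\max_{i=1,\dots,p} g_i(x).
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{ass}
  The set $X\subset\setR^d$ is compact and convex, contains $0$, and
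  lies in the ball of radius $R$ around $0$. Every
  $g_i:\setR^d\to\setR$ is convex, has an $L$-Lipschitz gradient, and
  satisfies $\|\nabla g_i(x)\|\le G$ for $x\in X$. The set $X$ and the
  positive numbers $L,G,R$ are known.
\end{assumption}

Let $x^*$ be a minimizer and $F^*=F(x^*)$. We write
$g=(g_1,\dots,g_p)$, $J(x)\in\setR^{p\times d}$ for the Jacobian of $g$,
and $\Pi_X$ for the projection onto $X$. A Lagrangian query at
$(x,\mu)\in\setR^d\times\setR^p$ returns the gradient of
$\mu^\top g(x)$ with respect to both arguments, that is,
\[
  J(x)^\top\mu\in\setR^d\qquad\text{and}\qquad g(x)\in\setR^p .
\]

Two classical methods serve as baselines. The projected subgradient
method reaches accuracy $\eps\le GR$ with $O((GR/\eps)^2)$ queries, two
per step~\cite{Nesterov18}. Accelerated gradient descent on a
log-sum-exp approximation of $F$ needs
$O(\sqrt{LR^2/\eps}+GR\sqrt\kappa/\eps)$ queries~\cite{Nesterov05}. In
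the second method the multipliers depend exponentially on the function
values, and the same will be true for ours.

For a probability vector $\mu$ and $s\in\setR^p$ let $\mu[s]$ be the
probability vector proportional to $(\mu_ie^{s_i})_i$. Let
$\KL(\mu'\|\mu)=\sum_i\mu_i'\ln(\mu_i'/\mu_i)$. We need the two standard
facts
\begin{align}
  \ln\sum_i\mu_ie^{s_i}&=\mu[s]^\top s-\KL(\mu[s]\,\|\,\mu),
  \label{eq:gibbs}\\
  \sum_i\Big(\sqrt{\mu_i'}-\sqrt{\mu_i}\Big)^2&\le\KL(\mu'\|\mu).
  \label{eq:hellinger}
\end{align}

\section{Non-linear constraints}
\label{sec:nonlinear}

For non-linear functions the Jacobian changes from step to step. The
Lipschitz bound on this change is too crude for our purpose. We use
instead that the gradient of a convex function can only change if the
function lies strictly above its tangents. The quantity
\[
  D_i(x,y)=g_i(x)-g_i(y)-\nabla g_i(y)^\top(x-y)
\]
satisfies, see~\cite[Theorem~2.1.5]{Nesterov18},
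\begin{equation}\label{eq:coco}
  \|\nabla g_i(x)-\nabla g_i(y)\|^2\le 2L\,D_i(x,y).
\end{equation}

Our iterate $x\in X$ is a running average with total weight $A>0$. A
step adds a point $u\in X$ with a weight $a\in(0,1]$. We put
\begin{equation}\label{eq:average}
  \tx=\frac{Ax+u}{A+1},\qquad A^+=A+a,\qquad x^+=\frac{Ax+au}{A^+}.
\end{equation}
Then $A^+x^+=(1-a)Ax+a(A+1)\tx$, and the two coefficients on the right
sum to $A^+$. So $x^+$ lies on the segment from $x$ to $\tx$. Define
\begin{align*}
  \ell_i&=(A+1)g_i(\tx)-Ag_i(x),\\
  B_i&=aA\,D_i(x,\tx),\\
  C_i&=(1-a)Ag_i(x)+a(A+1)g_i(\tx)-A^+g_i(x^+).
\end{align*}
By convexity $B_i,C_i\ge0$. The next lemma says that a step gains these
two amounts, and that they bound the change of the gradient.

\begin{lemma}\label{lem:step}
  For every $i$,
  \begin{enumerate}
  \item[(a)] $A^+g_i(x^+)-Ag_i(x)=a\ell_i-C_i$,
  \item[(b)] $a\ell_i\le aF^*+a\nabla g_i(\tx)^\top(u-x^*)-B_i$,
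  \item[(c)] $a\|\nabla g_i(\tx)-\nabla g_i(x)\|^2\le 2LB_i/A$ and
    $\|\nabla g_i(x^+)-\nabla g_i(x)\|^2\le 2L(B_i+C_i)/A$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (a) restates the definitions. Since $A(\tx-x)=u-\tx$, we have
  \[
    \ell_i=g_i(\tx)+\nabla g_i(\tx)^\top(u-\tx)-A\,D_i(x,\tx).
  \]
  Together with $g_i(\tx)+\nabla g_i(\tx)^\top(x^*-\tx)\le g_i(x^*)\le
  F^*$ this gives (b).

  The first inequality in (c) is~\eqref{eq:coco}. For the second, note
  that the linear terms cancel in
  \[
    (1-a)A\,D_i(x,x^+)+a(A+1)D_i(\tx,x^+)=C_i .
  \]
  Hence $(1-a)A\,D_i(x,x^+)\le C_i$. With $x_t=x+t(\tx-x)$ and
  $\phi(t)=g_i(x_t)$, the quantity
  $D_i(x,x_t)=\int_0^t(\phi'(t)-\phi'(\tau))\,d\tau$ is non-decreasing
  in $t\ge0$. Hence $aA\,D_i(x,x^+)\le B_i$. Adding the two bounds and
  using~\eqref{eq:coco} completes the proof.
\end{proof}

\section{A multiplier method that learns the Jacobian}
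\label{sec:algorithm}

Algorithm~\ref{algo} reduces the error from $2\theta$ to $\theta$. Its
parameters are
\[
  N=\Big\lceil\max\Big\{\kappa,\;10\sqrt{LR^2/\theta},\;
  25\,(GR\kappa/\theta)^{2/3}\Big\}\Big\rceil,\qquad
  \xi=\frac{R^2}{N\theta},\qquad \eta=\frac{\kappa}{N\theta}.
\]
Here $\xi$ is the primal and $\eta$ the dual step size. We also put
$\rho=\sqrt{2\xi\theta}$, $h=\rho/N$ and $\gamma=\xi\eta\theta$. The
three lower bounds on $N$ give
\begin{equation}\label{eq:params}
  \gamma\le\xi,\qquad \frac{\xi L}{N}\le\frac1{100},\qquad
  \gamma\eta G^2=\frac{(GR\kappa)^2}{N^3\theta^2}\le\frac1{125^2},
\end{equation}
and consequently
\begin{equation}\label{eq:params2}
  \xi(Lh)^2=2\theta\Big(\frac{\xi L}{N}\Big)^2\le\frac{\theta}{5000},
  \qquad 2\eta G\rho=2\sqrt{2\gamma\eta G^2}\le\frac1{16}.
\end{equation}

Besides $x$ and $A$, the algorithm keeps a point $v\in X$, a positive
probability vector $\mu$ of multipliers, positive weights $w\in\setR^p$,
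and a model $M\in\setR^{p\times d}$ of the Jacobian. We write
$M_i\in\setR^d$ for the $i$-th row of $M$. It always has norm at most
$G$. An iteration starts by computing
\begin{equation}\label{eq:zbc}
  z=\frac{Ax+v}{A+1},\qquad b=J(z)^\top\mu,\qquad c=(A+1)g(z)-Ag(x).
\end{equation}
If $v$ moves to $u$ and $\mu$ moves to $\tmu$, then the model predicts
$c+M(u-v)$ for $\ell$ and $b+M^\top(\tmu-\mu)$ for $J(\tx)^\top\tmu$. We
look for a step that is consistent with these predictions and does not
move too far.

\begin{definition}\label{def:trial}
  A \emph{trial step} is a pair $(a,\hat b)\in(0,1]\times\setR^d$. It
  determines
  \[
    u=\Pi_X(v-\xi a\hat b),\qquad
    \tmu=\mu\big[\eta a(c+M(u-v))\big],\qquad
    E=\frac{\|u-v\|^2}{2\xi}+\frac{\KL(\tmu\|\mu)}{\eta}.
  \]
  It is \emph{admissible} if
  $\|\hat b-b-M^\top(\tmu-\mu)\|\le G\eta\theta$, if $E\le\theta$, and
  if $E\ge\theta/2$ whenever $a<1$.
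\end{definition}

Finding an admissible step takes no queries. The tolerances in the
definition will only be needed in Section~\ref{sec:distributed}.

\begin{lemma}\label{lem:trial}
  For all $v\in X$, all $b,c,M$, and every probability vector $\mu$,
  there is a trial step with $\hat b=b+M^\top(\tmu-\mu)$ and
  $E\le3\theta/4$, where $E=3\theta/4$ if $a<1$.
\end{lemma}
\begin{proof}
  For $a\in[0,1]$ let $u(a)$ minimize the strongly convex function
  \[
    u\mapsto\frac{\|u-v\|^2}{2\xi}+a(b-M^\top\mu)^\top(u-v)
    +\frac1\eta\ln\sum_i\mu_ie^{\eta a(c_i+M_i^\top(u-v))}
  \]
  over $X$. The optimality condition reads $u=\Pi_X(v-\xi a\hat b)$ with
  $\hat b=b+M^\top(\tmu-\mu)$. The function is jointly continuous in
  $(a,u)$, its minimizer is unique, and $X$ is compact. So $u(a)$ and
  the corresponding value $E(a)$ are continuous, and $E(0)=0$. Take
  $a=1$ if $E(1)\le3\theta/4$, and otherwise a solution of
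  $E(a)=3\theta/4$.
\end{proof}

\begin{algorithm}[h!]
  \caption{Halving the error for Problem~\eqref{eq:minmax}}
  \label{algo}
  \begin{algorithmic}[1]
    \STATE {\bfseries input:} $\theta>0$ and $x\in X$ with
    $F(x)-F^*\le2\theta$
    \STATE initialize $A=N$, $v=0$, $\mu=w=(1/p,\dots,1/p)$, $M=0$
    \REPEAT
    \STATE compute $z,b,c$ by~\eqref{eq:zbc}
    \STATE choose an admissible trial step $(a,\hat b)$, with its $u$
    and $\tmu$ \label{line:trial}
    \STATE compute $\tx,A^+,x^+$ by~\eqref{eq:average}
    \STATE $\tilde b:=J(\tx)^\top\tmu$, \quad
    $v^+:=\Pi_X(v-\xi a\tilde b)$
    \STATE $w_i^+:=$ the point of $[\tmu_i,2\tmu_i]$ nearest to $w_i$
    \label{line:w}
    \STATE $s_i:=\max\big\{-\tfrac18,\;\eta\big(A^+g_i(x^+)-Ag_i(x)
    -a(c_i+M_i^\top(u-v))\big)\big\}$ \label{line:s}
    \STATE $\mu^+:=$ the probability vector proportional to
    $\big(\tmu_i\,e^{s_i}\,w_i/w_i^+\big)_i$ \label{line:mu}
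    \STATE let the at most two columns $Q_l$ of $Q$ be an orthonormal
    basis of $\operatorname{span}\{u-v,\;\tilde b-\hat b\}$
    \STATE $Y_i:=\big((g_i(x+hQ_l)-g_i(x))/h\big)_l$
    \STATE $M_i^+:=$ the projection of $M_i+Q(Y_i-Q^\top M_i)$ onto the
    ball of radius $G$ around $0$ \label{line:M}
    \STATE $(A,x,v,\mu,w,M):=(A^+,x^+,v^+,\mu^+,w^+,M^+)$
    \UNTIL{$A\ge8N$}
    \RETURN $x$
  \end{algorithmic}
\end{algorithm}

Lines that contain the index $i$ are executed for all $i$. After one
initial query for $g(x)$, an iteration makes at most five queries, at
the points $z$, $\tx$, $x^+$ and $x+hQ_l$.

Line~\ref{line:w} is the play operator from the theory of
hysteresis~\cite{KrasnoselskiiP89}. The weight $w_i$ stays within a
factor two of $\tmu_i$ and moves only when it must. The factor
$w_i/w_i^+$ in Line~\ref{line:mu} feeds this movement back into the
multipliers. Raising $w_i$ by some amount removes that amount of mass
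from the multipliers, while lowering it returns only half as much. The
difference will pay for relearning the model.

\section{Convergence analysis}
\label{sec:convergence}

In this section we prove our main result. Recall $T(\eps)$
from~\eqref{eq:T}.

\begin{theorem}\label{thm:main}
  Let Assumption~\ref{ass} hold and let $0<\eps\le GR$. There is a
  deterministic algorithm that finds $x\in X$ with $F(x)-F^*\le\eps$
  using $O(T(\eps))$ Lagrangian queries. The implied constant is
  absolute.
\end{theorem}

The proof rests on four lemmas about a single iteration of
Algorithm~\ref{algo}. The points $x,z,\tx,x^+$ all lie in $X$, and
$A\ge N$. Since $E\le\theta$, we have
\begin{equation}\label{eq:small}
  \|u-v\|\le\rho,\qquad \|\tx-z\|=\frac{\|u-v\|}{A+1}\le h,\qquad
  \KL(\tmu\|\mu)\le\eta\theta .
\end{equation}
The errors of the two predictions are
\[
  r=\ell-c-M(u-v)\qquad\text{and}\qquad q=\tilde b-\hat b .
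\]
We bound them in terms of
\[
  \lambda_i=\|Q^\top(\nabla g_i(x)-M_i)\|,\qquad
  \beta_i=\|\nabla g_i(\tx)-\nabla g_i(x)\|,\qquad
  S=\sum_i\tmu_i(\lambda_i^2+\beta_i^2).
\]

\begin{lemma}\label{lem:errors}
  We have $\eta|r_i|\le1/16$ for all $i$, and
  \[
    \frac\xi2\|q\|^2+\eta\sum_i\tmu_ir_i^2\le18\gamma S+\frac\theta8 .
  \]
\end{lemma}
\begin{proof}
  By definition, $r_i=(A+1)(g_i(\tx)-g_i(z))-M_i^\top(u-v)$. The mean
  value theorem gives a point $y$ between $z$ and $\tx$ with
  $r_i=(\nabla g_i(y)-M_i)^\top(u-v)$. Thus $|r_i|\le2G\rho$, and the
  first claim follows from~\eqref{eq:params2}. As $u-v$ lies in the
  range of $Q$, we also get $|r_i|\le\rho(\lambda_i+\beta_i+Lh)$. With
  $\eta\rho^2=2\gamma$ this yields
  \begin{equation}\label{eq:r}
    \eta\sum_i\tmu_ir_i^2\le6\gamma S+6\gamma(Lh)^2 .
  \end{equation}

  Next write
  \[
    q=(J(\tx)-M)^\top(\tmu-\mu)+(J(\tx)-J(z))^\top\mu
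    +\big(b+M^\top(\tmu-\mu)-\hat b\big).
  \]
  The second term has norm at most $Lh$, and the third at most
  $G\eta\theta$. Suppose that $q\ne0$ and put
  $\omega_i=|(\nabla g_i(\tx)-M_i)^\top q|/\|q\|$. Then
  $\omega_i\le2G$. Also $\omega_i\le\lambda_i+\beta_i$, because $q$ lies
  in the range of $Q$. With $H_i=|\sqrt{\tmu_i}-\sqrt{\mu_i}|$ we have
  $|\tmu_i-\mu_i|\le2\sqrt{\tmu_i}H_i+H_i^2$. Moreover,
  $\sum_iH_i^2\le\eta\theta$ by~\eqref{eq:hellinger}
  and~\eqref{eq:small}. Taking the inner product of $q$ with $q/\|q\|$
  and using the Cauchy--Schwarz inequality gives
  \[
    \|q\|\le\sum_i|\tmu_i-\mu_i|\,\omega_i+Lh+G\eta\theta
    \le2\sqrt{2\eta\theta S}+Lh+3G\eta\theta .
  \]
  Therefore, also if $q=0$,
  \[
    \frac\xi2\|q\|^2\le12\gamma S+\frac32\,\xi(Lh)^2
    +\frac{27}2\,\gamma\eta G^2\,\theta .
  \]
  Add~\eqref{eq:r}. By~\eqref{eq:params} and~\eqref{eq:params2}, the
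  terms without $S$ sum to at most
  $(7.5/5000+13.5/125^2)\theta\le\theta/8$.
\end{proof}

We turn to the multipliers. Define
\[
  \Phi=\max_i\Big(Ag_i(x)-\frac1\eta\ln(\mu_iw_i)\Big)
  +\frac3{4\eta}\big(\|w\|_1-1\big).
\]
Line~\ref{line:w} gives $\tmu_i\le w_i^+\le\max\{w_i,\tmu_i\}$. So we
always have $w_i\le1$ and $\|w\|_1\ge1$, and hence
\begin{equation}\label{eq:Phi}
  \Phi\ge AF(x).
\end{equation}
A superscript $+$ marks the value of a quantity after the iteration. Let
\[
  U=\sum_i\max\{0,w_i^+-w_i\},\qquad
  \bar C_i=\min\Big\{C_i,\frac1{16\eta}\Big\}.
\]
The term $-U/(8\eta)$ in the next lemma is the gain from hysteresis.

\begin{lemma}\label{lem:dual}
  In every iteration,
  \[
    \Phi^+-\Phi\le a\,\tmu^\top\ell-\frac{\KL(\tmu\|\mu)}\eta
    +\eta a^2\sum_i\tmu_ir_i^2-\frac12\,\tmu^\top\bar C-\frac{U}{8\eta}.
  \]
\end{lemma}
\begin{proof}
  Put $\hat\mu_i=\tmu_iw_i/w_i^+$. Since $c+M(u-v)=\ell-r$, the
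  logarithms of the normalizing factors for $\tmu$ and $\mu^+$ are
  \[
    \nu_1=\ln\sum_i\mu_ie^{\eta a(\ell_i-r_i)}\qquad\text{and}\qquad
    \nu_2=\ln\sum_i\hat\mu_ie^{s_i}.
  \]
  By Lines~\ref{line:s} and~\ref{line:mu},
  \begin{align*}
    \ln(\mu_i^+w_i^+)
    &=\ln(\mu_iw_i)+\eta a(\ell_i-r_i)+s_i-\nu_1-\nu_2\\
    &\ge\ln(\mu_iw_i)+\eta\big(A^+g_i(x^+)-Ag_i(x)\big)-\nu_1-\nu_2 .
  \end{align*}
  With $U'=\sum_i\max\{0,w_i-w_i^+\}$ it follows that
  \begin{equation}\label{eq:nu}
    \eta(\Phi^+-\Phi)\le\nu_1+\nu_2+\tfrac34(U-U').
  \end{equation}
  By~\eqref{eq:gibbs}, $\nu_1=\eta a\,\tmu^\top(\ell-r)-\KL(\tmu\|\mu)$.

  It remains to bound $\nu_2$. Let $t_i=\eta ar_i$, so that
  $|t_i|\le1/16$ by Lemma~\ref{lem:errors}. Lemma~\ref{lem:step}(a)
  shows that $s_i=\max\{-1/8,\,t_i-\eta C_i\}$. Hence
  \[
    -\tfrac18\le s_i\le t_i-\eta\bar C_i\le\tfrac1{16}.
  \]
  In particular $7/8\le e^{s_i}\le8/7$. Convexity of the exponential
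  function gives
  \[
    e^{s_i}\le e^{t_i}-\eta\bar C_i\,e^{t_i-\eta\bar C_i}
    \le1+t_i+t_i^2-\tfrac12\eta\bar C_i .
  \]
  If $w_i^+>w_i$, then $w_i^+=\tmu_i$ and so
  $\hat\mu_i=\tmu_i-(w_i^+-w_i)$. If $w_i^+<w_i$, then $w_i^+=2\tmu_i$
  and so $\hat\mu_i=\tmu_i+(w_i-w_i^+)/2$. Otherwise $\hat\mu_i=\tmu_i$.
  Using $\ln y\le y-1$ we obtain
  \[
    \nu_2\le\sum_i\tmu_ie^{s_i}-1-\tfrac78U+\tfrac47U'
    \le\sum_i\tmu_i\big(t_i+t_i^2-\tfrac12\eta\bar C_i\big)
    -\tfrac78U+\tfrac47U' .
  \]
  Insert the expressions for $\nu_1$ and $\nu_2$ into~\eqref{eq:nu}. The
  terms that are linear in $r$ cancel. The coefficient of $U$ is $-1/8$,
  and the coefficient of $U'$ is negative.
\end{proof}

We measure the quality of the model by
\[
  P=\sum_iw_i\,\|M_i-\nabla g_i(x)\|^2,
\]
and we collect the gains from Lemmas~\ref{lem:step} and~\ref{lem:dual}
in
\[
  \Gamma=\tmu^\top B+\frac12\,\tmu^\top\bar C+\frac U{8\eta}.
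\]

\begin{lemma}\label{lem:model}
  In every iteration,
  $\;18\gamma\,(a^2S+P^+-P)\le\Gamma+\theta/8$.
\end{lemma}
\begin{proof}
  We pass from $P$ to $P^+$ by changing first $w$, then $M$, and then
  $x$. All rows and gradients involved have norm at most $G$.

  Replacing $w$ by $w^+$ increases $P$ by at most $4G^2U$.

  Each of the at most two entries of $Y_i-Q^\top\nabla g_i(x)$ has
  absolute value at most $Lh/2$. The projection in Line~\ref{line:M}
  does not increase the distance to $\nabla g_i(x)$. By Pythagoras'
  theorem,
  \[
    \|M_i^+-\nabla g_i(x)\|^2\le\|M_i-\nabla g_i(x)\|^2-\lambda_i^2
    +\tfrac12(Lh)^2 .
  \]

  Finally, let $\Delta_i=\|\nabla g_i(x^+)-\nabla g_i(x)\|$. Replacing
  $x$ by $x^+$ increases the $i$-th squared distance by at most
  $4G\Delta_i$. Since $\tmu_i\le w_i^+\le2\tmu_i$, the three changes
  together give
  \[
    P^+-P\le4G^2U-\sum_i\tmu_i\lambda_i^2+(Lh)^2+8G\sum_i\tmu_i\Delta_i .
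  \]
  As $a\le1$, we conclude that
  \begin{equation}\label{eq:model}
    18\gamma(a^2S+P^+-P)\le72\gamma G^2U+18\gamma(Lh)^2
    +\sum_i\tmu_i\big(18\gamma a\beta_i^2+144\gamma G\Delta_i\big).
  \end{equation}

  By~\eqref{eq:params} and~\eqref{eq:params2} we have
  $72\gamma G^2\le1/(8\eta)$ and $18\gamma(Lh)^2\le\theta/16$.
  Lemma~\ref{lem:step}(c) gives
  $18\gamma a\beta_i^2\le36(\xi L/N)B_i\le B_i/2$. So the lemma follows
  from~\eqref{eq:model} once we show that
  \begin{equation}\label{eq:drift}
    144\gamma G\Delta_i\le\tfrac12B_i+\tfrac12\bar C_i+\tfrac1{16}\theta .
  \end{equation}
  If $\bar C_i=1/(16\eta)$, we use $\Delta_i\le2G$ and get
  \[
    144\gamma G\Delta_i\le288\gamma G^2\le\frac{288}{125^2\,\eta}
    \le\frac1{32\eta}=\frac{\bar C_i}2 .
  \]
  Otherwise $\bar C_i=C_i$. Then Young's inequality and
  Lemma~\ref{lem:step}(c) give
  \[
    144\gamma G\Delta_i\le\frac N{4L}\Delta_i^2+\frac LN(144\gamma G)^2
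    \le\frac{B_i+C_i}2+144^2\cdot\frac{\xi L}N\cdot\gamma\eta G^2\cdot\theta .
  \]
  The last term is at most $144^2\theta/(100\cdot125^2)\le\theta/16$.
  This proves~\eqref{eq:drift}.
\end{proof}

We can now combine all parts of the state into one quantity.

\begin{definition}\label{def:V}
  Let
  \[
    V=\Phi-AF^*+\frac{\|v-x^*\|^2}{2\xi}+18\gamma P .
  \]
\end{definition}

\begin{lemma}\label{lem:V}
  In every iteration, $V^+\le V-E+\theta/4$.
\end{lemma}
\begin{proof}
  The optimality conditions for the projections that define $u$ and
  $v^+$, and Young's inequality, give
  \begin{align*}
    2\xi a\,\hat b^\top(u-v^+)&\le\|v-v^+\|^2-\|u-v^+\|^2-\|u-v\|^2,\\
    2\xi a\,\tilde b^\top(v^+-x^*)&\le\|v-x^*\|^2-\|v^+-x^*\|^2-\|v-v^+\|^2,\\
    2\xi a\,q^\top(u-v^+)&\le\xi^2a^2\|q\|^2+\|u-v^+\|^2 .
  \end{align*}
  Their sum, divided by $2\xi$, is
  \[
    a\,\tilde b^\top(u-x^*)\le
    \frac{\|v-x^*\|^2-\|v^+-x^*\|^2-\|u-v\|^2}{2\xi}
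    +\frac{\xi a^2}2\|q\|^2 .
  \]
  Averaging Lemma~\ref{lem:step}(b) with the weights $\tmu_i$ gives
  $a\,\tmu^\top\ell\le aF^*+a\,\tilde b^\top(u-x^*)-\tmu^\top B$. We
  insert both bounds into Lemma~\ref{lem:dual} and find
  \[
    V^+-V\le-E-\Gamma
    +a^2\Big(\frac\xi2\|q\|^2+\eta\sum_i\tmu_ir_i^2\Big)
    +18\gamma(P^+-P).
  \]
  By Lemmas~\ref{lem:errors} and~\ref{lem:model} the right-hand side is
  at most $-E+\theta/8+\theta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first show that Algorithm~\ref{algo} stops after at most $32N$
  iterations and returns a point with error at most $\theta$. Initially
  $P\le G^2$, and $18\gamma G^2\le1/\eta$. So the initial value of $V$
  is at most
  \[
    2N\theta+\frac{2\ln p+1}\eta+\frac{R^2}{2\xi}\le\frac92N\theta .
  \]
  Call an iteration \emph{full} if $a=1$ and \emph{short} otherwise. By
  Lemma~\ref{lem:V}, a full iteration increases $V$ by at most
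  $\theta/4$. A short one has $E\ge\theta/2$ and decreases $V$ by at
  least $\theta/4$. After $k_1$ full and $k_2$ short iterations,
  \eqref{eq:Phi} therefore gives
  \[
    0\le A\,(F(x)-F^*)\le V\le\frac92N\theta+\frac\theta4(k_1-k_2).
  \]
  The stopping rule implies $k_1\le7N$, and hence $k_2\le25N$. At the
  end $A\ge8N$, so $F(x)-F^*\le25\theta/32$.

  If the minimum in~\eqref{eq:T} is attained by its first entry, we use
  the subgradient method. This is the case whenever
  $\eps\ge\theta_0:=GR/\sqrt\kappa$. Otherwise let $l\ge0$ be the
  largest integer with $2^l\eps\le\theta_0$. The subgradient method
  reaches error $\theta_0<2^{l+1}\eps$ with $O(\kappa)$ queries. We then
  run Algorithm~\ref{algo} for $\theta=2^l\eps,2^{l-1}\eps,\dots,\eps$.
  For $\theta\le\theta_0$ we have
  $1\le\kappa\le(GR\kappa/\theta)^{2/3}$. So the run with parameter
  $\theta$ makes $O\big(\sqrt{LR^2/\theta}+(GR\kappa/\theta)^{2/3}\big)$
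  queries, and the initial $O(\kappa)$ queries are of no larger order.
  Summing the two geometric series gives $O(T(\eps))$.
\end{proof}

\section{Distributing many constraints}
\label{sec:distributed}

Now let the functions be partitioned among $m$ compute nodes, where node
$j$ holds $p_j$ of them. In a \emph{round}, a coordinator sends one
message to every node and receives one reply from it. A message is a
list of real numbers.

A Lagrangian query takes one round, with messages of length $O(d+p_j)$
for node $j$. This is unattractive if $p_j$ is much larger than $d$. As
in~\cite{GiesenL16}, one would like to keep the multipliers on the
nodes. The only obstacle is the trial step, which couples all of them.
We overcome it by sending a small weighted sample of the rows of the
model.

\begin{theorem}\label{thm:dist}
  Let Assumption~\ref{ass} hold and let $0<\eps\le GR$. For every
  partition of the functions among any number of nodes, a deterministic
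  protocol finds $x\in X$ with $F(x)-F^*\le\eps$ in $O(T(\eps))$ rounds,
  with messages of length $O\big(d+T(\eps)^{9/2}\big)$.
\end{theorem}
\begin{proof}
  The nodes first learn $F(0)$ and discard every function with
  $g_i(0)<F(0)-2GR$. Such a function is nowhere maximal on $X$, and
  discarding it does not increase $T(\eps)$. The remaining functions
  satisfy $|g_i-F(0)|\le3GR$ on $X$.

  We simulate the algorithm of Theorem~\ref{thm:main}. A subgradient
  step takes one round with messages of length $O(d)$. In
  Algorithm~\ref{algo} we have $N=O(T(\eps))$, and every node stores
  $\mu_i$, $w_i$ and $M_i$ for its own functions. Apart from
  Line~\ref{line:trial}, an iteration consists of local work and a
  constant number of broadcasts and sums of vectors in $\setR^d$ or of
  scalars. All rows $M_i$ lie in the span of the earlier matrices $Q$ of
  the current run. This span has dimension at most $64N$ and a basis
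  that is known to everyone. So a row can be described by $O(N)$
  numbers. It suffices to show that the coordinator can find an
  admissible trial step from $O(N^{7/2})$ triples $(\mu_i',c_i,M_i)$ per
  node.

  \emph{The sample.} We have
  $|c_i-g_i(z)|=A|g_i(z)-g_i(x)|\le2GR$, and $\eta GR\le\sqrt N/125$ by
  the choice of $N$. Hence $y_i=\eta(c_i-F(0))$ satisfies
  $|y_i|\le\sqrt N$. Every node divides its indices into $O(\sqrt N)$
  groups according to the value of $l_i=\lfloor y_i\rfloor$. For
  $a\in[0,1]$ and $\|u-v\|\le\rho$ put
  \[
    \zeta_i=(y_i-l_i,\;M_i/G),\qquad
    \omega=\big(a,\;\eta aG(u-v)\big),\qquad
    \sigma_i=al_i+\zeta_i^\top\omega .
  \]
  Then $\|\zeta_i\|^2\le2$ and $\|\omega\|^2\le2$. The vector $\sigma$
  differs from $\eta a(c+M(u-v))$ by the same constant in every entry,
  so $\tmu=\mu[\sigma]$.

  The Hilbert space valued map
  $\varphi(\zeta)=(\zeta^{\otimes k}/\sqrt{k!})_{k\ge0}$ satisfies
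  $\langle\varphi(\zeta),\varphi(\omega)\rangle=e^{\zeta^\top\omega}$.
  Thus the vectors $\psi_i=\varphi(\zeta_i)\otimes(1,\zeta_i)$ have norm
  at most $\sqrt3\,e$. We use Maurey's lemma~\cite{Pisier81}: a convex
  combination of vectors in the unit ball of a Hilbert space is within
  distance $1/\sqrt K$ of an average of $K$ of these vectors,
  repetitions allowed. For each group $I$ it provides weights
  $\mu_i'\ge0$, at most $K$ of them non-zero, with the same sum as the
  $\mu_i$ on $I$ and with
  \[
    \Big\|\sum_{i\in I}(\mu_i'-\mu_i)\psi_i\Big\|
    \le e\sqrt{3/K}\,\sum_{i\in I}\mu_i .
  \]
  These weights do not depend on $a$ or $u$, and the node can find them
  by a finite search. We contract with $\varphi(\omega)$, which has norm
  at most $e$, use $e^{\zeta_i^\top\omega}\ge e^{-2}$, and multiply by
  the factor $e^{al_i}$ that is common to the group. This gives
  \begin{equation}\label{eq:sample}
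    \Big\|\sum_{i\in I}(\mu_i'-\mu_i)e^{\sigma_i}(1,\zeta_i)\Big\|
    \le\chi\sum_{i\in I}\mu_ie^{\sigma_i},\qquad \chi=e^4\sqrt{3/K}.
  \end{equation}
  Choose $K=O(N^3)$ such that $\chi\le1/(40N^{3/2})$. Every node sends
  its triples with $\mu_i'>0$. There are $O(N^{7/2})$ of them.

  \emph{Its accuracy.} Let $Z=\sum_i\mu_ie^{\sigma_i}$,
  $Z'=\sum_i\mu_i'e^{\sigma_i}$ and $H=\sqrt N+3$. We have
  $\sigma_i=(al_i,\omega)^\top(1,\zeta_i)$, and both $|\sigma_i|$ and
  $\|(al_i,\omega)\|$ are at most $H$. Summing~\eqref{eq:sample} over
  all groups of all nodes yields
  \[
    |Z'-Z|\le\chi Z,\quad
    \Big\|\sum_i(\mu_i'-\mu_i)e^{\sigma_i}M_i\Big\|\le\chi GZ,\quad
    \Big|\sum_i(\mu_i'-\mu_i)e^{\sigma_i}\sigma_i\Big|\le\chi HZ .
  \]
  For any $W,W'$ we have $W'/Z'-W/Z=(W'-W)/Z+(W'/Z')(Z-Z')/Z$. We apply
  this identity to the last two sums and use~\eqref{eq:gibbs} together
  with $|\ln(Z'/Z)|\le2\chi$. The result is
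  \begin{equation}\label{eq:sample2}
    \|M^\top(\mu'[\sigma]-\mu[\sigma])\|\le2\chi G,\qquad
    \big|\KL(\mu'[\sigma]\|\mu')-\KL(\mu[\sigma]\|\mu)\big|
    \le2\chi(H+1)\le\frac1{4N}.
  \end{equation}
  For $a=0$ the first bound says that $\|M^\top(\mu'-\mu)\|\le2\chi G$.

  \emph{The trial step.} The coordinator applies Lemma~\ref{lem:trial}
  with the true vector $b$ and with $\mu'$ in place of $\mu$. It obtains
  $a$, $u$ and $\hat b=b+M^\top(\mu'[\sigma]-\mu')$. The corresponding
  value $E'$ is at most $3\theta/4$, with equality if $a<1$. In
  particular $\|u-v\|\le\rho$, so~\eqref{eq:sample2} applies. Since
  $\eta\theta=\kappa/N\ge1/N$, we get
  \[
    \|\hat b-b-M^\top(\tmu-\mu)\|\le4\chi G\le G\eta\theta,\qquad
    |E-E'|\le\frac1{4N\eta}\le\frac\theta4 .
  \]
  Hence $(a,\hat b)$ is admissible.
\end{proof}

We come back to constrained programs,
\begin{equation}\label{eq:constrained}
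  \begin{array}{cl}
    \min_{x\in X} & f(x)\\
    \textrm{s.t.} & g_i(x)\le0\quad i=1,\dots,p .
  \end{array}
\end{equation}
Here $f$ is known to all nodes, and in a Lagrangian query it counts as
one more function.

\begin{corollary}\label{cor:constrained}
  Let $f,g_1,\dots,g_p$ satisfy Assumption~\ref{ass}, let
  Problem~\eqref{eq:constrained} be feasible with optimal value $f^*$,
  and let $0<\eps\le GR$. A point $x\in X$ with $f(x)\le f^*+\eps$ and
  $\max_ig_i(x)\le\eps$ can be found with the following number of
  queries or rounds.
  \begin{enumerate}
  \item[(a)] $O\big(T(\eps)\log(2GR/\eps)\big)$, without any constraint
    qualification.
  \item[(b)] $O\big(T(\eps/(\Lambda+2))\big)$, if a number $\Lambda$ is
    known such that $f+(\mu^*)^\top g\ge f^*$ on $X$ for some
    $\mu^*\ge0$ with $\|\mu^*\|_1\le\Lambda$.
  \end{enumerate}
  The messages are as in Theorem~\ref{thm:dist}, with the respective
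  value of $T$.
\end{corollary}
\begin{proof}
  (a) For a number $\tau$ let $F_\tau=\max\{f-\tau,g_1,\dots,g_p\}$. We
  maintain numbers $\tau_-\le f^*$ and $\tau_+$, and a point with
  $F_{\tau_+}\le\eps/2$. Start with $\tau_\pm=f(0)\pm GR$. As
  $f^*\le\tau_+$, minimizing $F_{\tau_+}$ within $\eps/2$ provides such
  a point. Then minimize $F_\tau$ within $\eps/2$ for the midpoint
  $\tau$. If the value found is at most $\eps/2$, replace $\tau_+$ by
  $\tau$ and keep the new point. Otherwise $\min_XF_\tau>0$, so
  $\tau<f^*$, and we replace $\tau_-$ by $\tau$. Stop when
  $\tau_+-\tau_-\le\eps/2$.

  (b) Let $\bar g=\max\{0,g_1,\dots,g_p\}$. The function
  $f+(\Lambda+1)\bar g$ is the maximum of $p+1$ functions that satisfy
  Assumption~\ref{ass} with $(\Lambda+2)L$ and $(\Lambda+2)G$. On $X$ it
  is at least $f$ and at least $f^*+\bar g$, and its minimum is $f^*$.
  So it suffices to minimize it within $\eps$.
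\end{proof}

\begin{corollary}\label{cor:strong}
  Let Assumption~\ref{ass} hold, let all $g_i$ be $\alpha$-strongly
  convex, and let $0<\eps\le GR$. Then Problem~\eqref{eq:minmax} can be
  solved within $\eps$ with
  \[
    O\Big(\sqrt{L/\alpha}\,\log(2GR/\eps)
    +\big(G^2\kappa^2/(\alpha\eps)\big)^{1/3}\Big)
  \]
  queries or rounds.
\end{corollary}
\begin{proof}
  If $F(x)-F^*\le\Delta$, then $x^*$ lies in the ball of radius
  $R'=\sqrt{2\Delta/\alpha}$ around $x$. If $GR'<\Delta/2$, the error is
  already below $\Delta/2$. Otherwise intersect $X$ with this ball, move
  the origin to $x$, and solve to accuracy $\Delta/2$. This costs
  $O\big(\sqrt{L/\alpha}+(G^2\kappa^2/(\alpha\Delta))^{1/3}\big)$. Start
  with $x=0$ and $\Delta=GR$, and halve $\Delta$ until it is at most
  $\eps$.
\end{proof}

We illustrate the bounds with the two examples from the introduction,
for $0<\eps\le1$. For the smallest ball enclosing points
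$y_1,\dots,y_p$, take $g_i(x)=\|x-y_i\|^2$ and let $X$ be the ball of
radius $R=\max_i\|y_i-y_1\|$ around $y_1$. Then $L=\alpha=2$, $G=4R$ and
$F^*\ge R^2/4$. Corollary~\ref{cor:strong} gives a
$(1+\eps)$-approximation in $O((\kappa^2/\eps)^{1/3})$ rounds.

In the hard-margin version of the robust SVM one minimizes
$\max_i(\|\Sigma_i^{1/2}x\|-y_i^\top x)$ over the unit ball. Here $y_i$
is the mean of a data point multiplied by its label, and $\Sigma_i$ is
its scaled covariance. Suppose that $\|y_i\|\le1$ and that
$\Sigma_i^{1/2}$ has operator norm at most $s\in(0,1]$. Replacing the
norm by $(\|\Sigma_i^{1/2}x\|^2+\eps^2/4)^{1/2}$ changes the values by
at most $\eps/2$ and gives $L=2s^2/\eps$ and $G=2$. So
$O(s/\eps+(\kappa/\eps)^{2/3})$ rounds suffice. The term of order
$1/\eps$ is proportional to the size of the uncertainty.

\section{Lower bound}
\label{sec:lower}

Up to logarithmic factors, the terms of~\eqref{eq:T} are known to be
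necessary~\cite{GuzmanN15,KornowskiS}. We include a short proof that
also accounts for the factor $\kappa$. The first instance is the
smoothed construction of Guzm\'an and Nemirovski~\cite{GuzmanN15}. The
second is a chain in the spirit of Kornowski and
Shamir~\cite{KornowskiS}, in which a vertex argument as in Beck and
Fiala~\cite{BeckF81} replaces their Gaussian projections.

\begin{theorem}\label{thm:lower}
  Let $n\ge2$, $d\ge2n$ and $p\ge n^4$, and let $X$ be the ball of
  radius $R$ around $0$. For every deterministic algorithm that makes at
  most $n-1$ Lagrangian queries, there are functions satisfying
  Assumption~\ref{ass} on which its output $x\in X$ has
  \[
    F(x)-F^*\ge\frac1{16}\min\Big\{\frac{GR}{\sqrt n},\;
    \frac{LR^2}{n^2}+\frac{GR\ln p}{n^{3/2}}\Big\}.
  \]
\end{theorem}
\begin{proof}
  We may assume that there are exactly $n-1$ queries $(x^k,\mu^k)$, and
  we call the output $x^n$. Once $x^k$ is known, we choose a unit vector
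  $e_k$ orthogonal to $x^1,\dots,x^k$ and $e_1,\dots,e_{k-1}$. We give
  two instances.

  \emph{A smooth instance.} Let $\delta=R/(2n^{3/2})$,
  $G'=\min\{G,L\delta/2\}$ and
  $\phi_k(x)=G'\max_{t\le k}(e_t^\top x-t\delta)$. Let all $g_i$ be
  equal to
  \[
    F(x)=\min_y\Big(\phi_n(y)+\frac L2\|x-y\|^2\Big).
  \]
  This function is convex, $L$-smooth and $G'$-Lipschitz. It satisfies
  $\phi_n-G'\delta/4\le F\le\phi_n$. The minimizing $y$ lies within
  distance $G'/L\le\delta/2$ of $x$, and the same holds with $\phi_k$ in
  place of $\phi_n$. On the ball of radius $\delta/2$ around $x^k$ we
  have $\phi_n=\phi_k$, since $e_t^\top x^k=0$ for $t\ge k$. So the
  $k$-th query can be answered from $e_1,\dots,e_k$.

  At the output, $F(x^n)\ge-G'(n+1/4)\delta$. The point
  $-R\sum_te_t/\sqrt n$ shows that $F^*\le-G'R/\sqrt n-G'\delta$. Hence
  the error is at least
  \[
    \frac{G'R}{2\sqrt n}
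    =\min\Big\{\frac{GR}{2\sqrt n},\frac{LR^2}{8n^2}\Big\}.
  \]

  \emph{A linear instance.} Let $\beta=\min\{1/2,\ln p/(4n)\}$ and
  \[
    h_t(x)=\frac G2\big((1-\beta)e_{t+1}-e_t\big)^\top x\quad(t<n),
    \qquad h_n(x)=-\frac{G\beta}2\,e_n^\top x .
  \]
  Let $\mu^0$ and $r^1$ both be the all-ones vector in $\setR^p$. After
  the $k$-th query let $r^{k+1}$ be a vertex of the polytope
  \[
    \big\{r\;:\;0\le r\le r^k,\;\;
    (\mu^j)^\top r=(1-\beta)(\mu^j)^\top r^k\text{ for }j=0,\dots,k\big\},
  \]
  which contains $(1-\beta)r^k$. Put $\pi^t=r^t-r^{t+1}$ for $1\le t<n$
  and $\pi^n=r^n$, and define $g_i=\sum_{t=1}^n\pi_i^t\,h_t$. Every
  $g_i$ is a convex combination of the $h_t$, so its gradient has norm
  at most $G$. With $\pi^0=0$ we can write
  \[
    g(x)=\frac G2\sum_{t=1}^n(e_t^\top x)\,c^t,\qquad
    c^t=(1-\beta)\pi^{t-1}-\pi^t\;\;(t<n),\qquad
    c^n=(1-\beta)\pi^{n-1}-\beta r^n .
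  \]
  For $t>k$ we have $e_t^\top x^k=0$. We also have $(\mu^k)^\top c^t=0$,
  because both terms of $c^t$ have inner product
  $\beta(1-\beta)(\mu^k)^\top r^{t-1}$ with $\mu^k$. So the $k$-th query
  can be answered from $e_1,\dots,e_k$ and $r^1,\dots,r^{k+1}$.

  At the vertex $r^{k+1}$, at most $k+1$ indices satisfy
  $0<r_i^{k+1}<r_i^k$. Therefore fewer than $n^2$ entries of $r^n$ lie
  strictly between $0$ and $1$. On the other hand,
  \[
    \sum_ir_i^n=p(1-\beta)^{n-1}\ge p\,e^{-2\beta n}\ge\sqrt p\ge n^2 .
  \]
  Hence $r_i^n=1$ for some $i$. For this index $g_i=h_n$, and so
  $F(x^n)\ge0$. At the point $R\sum_te_t/\sqrt n$ all $h_t$ take the
  value $-GR\beta/(2\sqrt n)$. The error is thus at least
  \[
    \frac{GR\beta}{2\sqrt n}
    =\min\Big\{\frac{GR}{4\sqrt n},\frac{GR\ln p}{8n^{3/2}}\Big\}.
  \]
  The larger of the two error bounds is at least the bound claimed.
\end{proof}

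The bound in Theorem~\ref{thm:lower} exceeds $\eps$ if $n$ is at most a
sufficiently small constant multiple of $T(\eps)$. Thus
Theorem~\ref{thm:main} is optimal up to a constant factor among
deterministic algorithms whenever $d\ge2T(\eps)$, $p\ge T(\eps)^4$, and
$T(\eps)$ is larger than an absolute constant.

\section{Conclusions}
\label{sec:conclusion}

Many smooth convex constraints can be satisfied up to a violation of
$\eps$ each with $\tilde O(\eps^{-2/3})$ Lagrangian queries, and in as
many rounds of communication. For minimizing a maximum of many such
functions in high dimension, \eqref{eq:T} is the deterministic query
complexity up to an absolute constant. The curvature of the functions
and their number enter this bound through separate terms.

Several questions remain open. We have not implemented the method, and
its constants were chosen to keep the proofs short. The sample in
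Theorem~\ref{thm:dist} is large, and it would be useful to know whether
messages of length $O(d)$ always suffice. Finally, our lower bound
leaves open whether nodes that solve local subproblems exactly, as they
do in ADMM, can save further rounds.

\end{document}
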